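# HOW MUCH COOPERATION PLANT-WIDE MPC NEEDS: AN EXACT CRITERION FOR STABLE LINEAR PLANTS WITH GIVEN GAIN BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** MPC controllers that only exchange trajectories can destabilize a plant, and a shared objective prevents this. This paper treats the schemes in between, in which each controller places its own nonnegative weights on the output costs of the subsystems. The plants are linear and open-loop stable, with state feedback, local convex input constraints and a given bound on the gain of each interaction. One index $\delta$, computed from the weights and the bounds, decides stability over this class. If $\delta\le1$, every plant is exponentially stabilized by all sufficiently long horizons, with any positive number of suitably damped exchanges per sample. If $\delta>1$, there is a plant on which the converged scheme is unstable for every horizon. A single horizon makes the converged scheme stabilize all plants if and only if $\delta=0$, which means exact cooperation within groups connected in cascade. For quadratic costs, a sharp bound on the loss of plant-wide performance is obtained. Three examples give the exact weights needed under arbitrary interactions, the exact limit of communication based MPC, and a plant that is destabilized by adding cooperation between neighbors.

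**Keywords:** MPC, plant-wide control, cooperation, Nash equilibrium, robust stability

## 1. INTRODUCTION

A large plant is usually run by several model predictive controllers, each responsible for one unit. The units may have different owners, and a controller may model its effect on only a few of them. The controllers therefore seldom optimize exactly the same objective. A designer needs to know how much disagreement the plant can tolerate.

(Venkat *et al.*, 2004) compared the two extreme cases. They showed by example that exchanging trajectories between controllers with local objectives can give an unstable closed loop, and they proposed a common objective as the remedy. With a warm start, this cooperative scheme is stable after any number of iterates (Stewart *et al.*, 2010). Intermediate objectives, which include the costs of neighboring units only, were used by (Zhang and Li, 2007; Zheng *et al.*, 2011).

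Recent work treats such schemes as receding horizon games. (Hall *et al.*, 2022) proved stability for potential games. (Hall *et al.*, 2026) and (Yıldırım *et al.*, 2026) gave sufficient matrix inequalities for a specified plant and horizon. (Benenati and Grammatico, 2026) obtained stability from a terminal cost built on an infinite horizon equilibrium, and (Tatarenko and Bemporad, 2026) by filtering the equilibrium input. The closest work is (Salizzoni *et al.*, 2026), which builds on (Freiling *et al.*, 1999). For one unconstrained linear quadratic game, under spectral separation and nondegeneracy assumptions, it decides whether long horizons stabilize, and it shows by example that they may fail to. These results do not determine which choices of objectives are safe when the interactions are known only in size.

The purpose of this work is to determine those choices exactly. The controllers' weights form a matrix $W$, and the bounds on the interaction gains form a matrix $\Gamma$. We define an index $\delta(W,\Gamma)$ and prove the following classification for the converged scheme on open-loop stable linear plants with local input constraints.

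| Index | Closed-loop behavior over the class | Theorems |
|---|---|---|
| $\delta=0$ | Every horizon stabilizes every plant | 8 |
| $0<\delta\le1$ | Each plant is stabilized by all long horizons, but no horizon stabilizes all plants | 3, 8 |
| $\delta>1$ | Some plant is destabilized by every horizon | 7 |

Theorem 3 also permits the iteration to be stopped after any iterate, although the controllers have no common cost to decrease. Theorem 8 is a converse to the stability theorem of cooperative MPC: a guarantee that is independent of the horizon requires exact agreement, however weak the interactions are. The criterion is exact for any number of subsystems, and its computation does not involve the horizon or the model order.

Several tools are borrowed. Scaling the players' gradients to obtain monotonicity is due to (Rosen, 1965). Exactness of diagonal scalings is known in the robust control of positive systems (Colombino and Smith, 2016). The residual of section 4 is the tangent residual of (Cai *et al.*, 2022). Exponential weights along the horizon are used as in (Grüne *et al.*, 2020), and plant and optimizer are analyzed jointly as in (Liao-McPherson *et al.*, 2020). Theorem 8 resembles in spirit the result of (Gopalakrishnan *et al.*, 2014) that potential structure is necessary to guarantee pure equilibria in cost sharing games.

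## 2. MODELING INTERACTIONS OF BOUNDED STRENGTH

**Plant model.** Consider $M$ subsystems with inputs $u_j$ and outputs $y_i$,

$$x(k+1)=Ax(k)+\sum_{j=1}^M B_ju_j(k),\qquad y_i(k)=C_ix(k), \tag{1}$$

in which all eigenvalues of $A$ lie in the open unit disc and the state is measured. The effect of subsystem $j$ on subsystem $i$ is $G_{ij}(z)=C_i(zI-A)^{-1}B_j$. Write $B=[B_1,\dots,B_M]$.

**Costs and constraints.** The input $u_j(k)$ must lie in a closed convex set $U_j$ containing the origin. Let $U=U_1\times\dots\times U_M$. The stage cost of subsystem $i$ is $\frac12|u_i|^2+\varphi_i(y_i)$. Here $\varphi_i$ is convex, $\varphi_i\ge0=\varphi_i(0)$, and $\nabla\varphi_i$ is Lipschitz with constant 1. The *quadratic case* is $\varphi_i=\frac12|y_i|^2$; the usual penalties $Q_i\ge0$ and $R_i>0$ are absorbed into $C_i$ and $B_i$. Quadratically penalized soft output constraints are also covered. The word *plant* refers to (1) together with the $U_j$ and $\varphi_i$.

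**Gain bounds.** Let $\Gamma=[\gamma_{ij}]$ with $0\le\gamma_{ij}\le\infty$. The class $\mathcal G(\Gamma)$ consists of all plants, of any dimensions, with

$$G_{ij}=0\ \text{ if }\gamma_{ij}=0,\qquad \|G_{ij}\|_\infty<\gamma_{ij}\ \text{ otherwise.}$$

**Notation.** The Euclidean norm is $|\cdot|$. The $\ell^2$ norm of a sequence indexed by $t\ge0$, and the induced norm of a matrix or operator, are written $\|\cdot\|$. The predicted output sequence is $y=\mathcal Ox+Gu$, in which $\mathcal Ox$ is the free response and $G$ acts by convolution. The shift is $(Su)(t)=u(t+1)$, and $P_N$ sets the entries with $t\ge N$ to zero.

## 3. PROBLEM FORMULATION AND ASSUMPTIONS

Controller $j$ gives the weight $w_{ij}\ge0$ to the output cost of subsystem $i$. With the other inputs held fixed, it solves

$\mathcal P_j$: **Weighted MPC**

$$\begin{aligned}\min_{u_j}\quad&J_j(x,u)=\tfrac12\|u_j\|^2+\sum_{i=1}^Mw_{ij}\sum_{t\ge0}\varphi_i(y_i(t))\\ \text{s.t.}\quad&y=\mathcal Ox+Gu,\\&u_j(t)\in U_j\ \ (t<N),\qquad u_j(t)=0\ \ (t\ge N).\end{aligned}\tag{2}$$

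In the quadratic case the tail of the sum is the Lyapunov terminal penalty of (Rawlings and Muske, 1993). Communication based MPC is $W=I$. Cooperation based MPC, in which all controllers minimize a sum of subsystem costs with weights $\mathrm w_i>0$, is $w_{ij}=\mathrm w_i/\mathrm w_j$. A controller that omits its effect on subsystem $i$ has $w_{ij}=0$.

Let $\mathcal U_N$ be the set of joint input sequences feasible in (2). For $N=\infty$ they are required to be square summable. An *equilibrium* is a sequence $u\in\mathcal U_N$ that solves all the problems $\mathcal P_j$ at once. Define

$$K=[w_{ij}G_{ij}],\qquad F(x,u)=u+K^*\nabla\varphi(\mathcal Ox+Gu),$$

in which $\nabla\varphi$ acts on each $y_i(t)$ separately. The $j$th block of $F$ is $\nabla_{u_j}J_j$. By convexity, $u$ is an equilibrium if and only if

$$\langle F(x,u),u'-u\rangle\ge0\quad\text{for all }u'\in\mathcal U_N. \tag{3}$$

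When the equilibrium is unique we denote it by $u_N(x)$. The feedback $x\mapsto u_N(x)(0)$ is the *equilibrium law*. Since $SK^*=K^*S$, time invariance gives

$$F(Ax+Bu(0),Su)=SF(x,u). \tag{4}$$

**The disagreement index.** For finite $\Gamma$ and positive vectors $a,b\in\mathbb R^M$, define the $M\times M$ matrix $Z$ and the index $\delta$ by

$$Z_{ij}=\gamma_{ij}\,\frac{|a_jw_{ij}-b_i|}{2\sqrt{a_jb_i}},\qquad \delta(W,\Gamma)=\inf_{a,b>0}\|Z\|. \tag{5}$$

One may read $b_i$ as a plant-wide price for output $i$, and $a_jw_{ij}$ as the price used by controller $j$. The index is nondecreasing in each $\gamma_{ij}$ and homogeneous of degree one in $\Gamma$. If $\Gamma$ has infinite entries, $\delta(W,\Gamma)$ is the supremum of $\delta(W,\Gamma')$ over finite $\Gamma'\le\Gamma$.

For finite $\Gamma$, a Schur complement shows that $\delta<\tau$ exactly when the linear matrix inequalities

$$\begin{bmatrix}2\tau\,\mathrm{diag}(a)&Y^T\\Y&2\tau\,\mathrm{diag}(b)\end{bmatrix}\succ0,\qquad Y_{ij}\ge\gamma_{ij}|a_jw_{ij}-b_i|$$

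have a solution $(a,b,Y)$. The index can therefore be found by bisection on $\tau>0$.

## 4. CONTROL WITH PARTIAL COOPERATION

The controllers solve their problems in parallel, with a penalty on the change between iterates. They do not need to know $a$ or $b$.

**Algorithm 1.** Given $\kappa>0$, a finite horizon $N$ and iteration counts $p_k\ge1$, set $v\leftarrow0$. At each time $k=0,1,\dots$

1. Repeat $p_k$ times: for all $j$ in parallel, let $v_j'$ minimize $J_j(x(k),u)+\frac\kappa2\|u_j-v_j\|^2$ subject to the constraints of $\mathcal P_j$, with $u_l=v_l$ for $l\ne j$. Exchange the results and set $v\leftarrow v'$.
2. Apply $v(0)$ to the plant and set $v\leftarrow Sv$.

Every iterate is feasible. The value $p_k=\infty$ means that the iteration is run to its limit.

**Scaling.** Fix a plant and let $\Gamma'=[\|G_{ij}\|_\infty]$. If the plant is in $\mathcal G(\Gamma)$, then $\tau\Gamma'\le\Gamma$ for some $\tau>1$. Hence $\delta(W,\Gamma)\le1$ implies that there are $a,b>0$ with

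$$d:=\|Z\|<1,\qquad Z\text{ evaluated at }\Gamma'. \tag{6}$$

In this section $a,b$ are any such vectors. Replace $u_j$, $y_i$, $\varphi_i$ and $J_j$ by $\sqrt{a_j}\,u_j$, $\sqrt{b_i}\,y_i$, $b_i\varphi_i(\cdot/\sqrt{b_i})$ and $a_jJ_j$. This preserves the assumptions on costs and constraints, the equilibria and Algorithm 1. The blocks of the plant become $\sqrt{b_i/a_j}\,G_{ij}$ and the weights become $a_jw_{ij}/b_i$. In the new variables the blocks of $E=K-G$ have norms $2Z_{ij}$, so

$$K=G+E,\qquad\|E\|\le2d. \tag{7}$$

The proofs in this section use these variables. Put $\mu=1-d^2$ and $L=1+\|K\|\|G\|$. The letter $c$ denotes constants that may depend on the plant, $W$, $a$, $b$ and $\kappa$, but not on $N$, the state, the iterates or the $p_k$.

Let $\mathcal N(\xi)$ be the normal cone of $U$ at $\xi$. The *residual* of a feasible sequence $v$ is

$$r_N(x,v)=\Big(\sum_{t<N}\mathrm{dist}\big(-F(x,v)(t),\,\mathcal N(v(t))\big)^2\Big)^{1/2}.$$

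The constraints act separately at each time, so $v\in\mathcal U_N$ satisfies (3) exactly when $r_N(x,v)=0$.

**Lemma 1.** *Assume (6). For $1\le N\le\infty$ the equilibrium $u_N(x)$ exists, is unique and is Lipschitz in $x$, with $u_N(0)=0$. For $v\in\mathcal U_N$,*

$$\mu\|v-u_N(x)\|\le r_N(x,v). \tag{8}$$

*Proof.* If $g=\nabla\varphi_i(\xi')-\nabla\varphi_i(\xi)$, then $|g|^2\le g^T(\xi'-\xi)$ by the Baillon–Haddad theorem (Bauschke and Combettes, 2011). The matrix $gg^T/g^T(\xi'-\xi)$, taken as zero if $g=0$, lies between $0$ and $I$ and maps $\xi'-\xi$ to $g$. Thus for any $u,u'$,

$$F(x,u')-F(x,u)=T(u'-u),\qquad T=I+K^*\Lambda G, \tag{9}$$

for some $\Lambda$ that is block diagonal in $(i,t)$ with $0\le\Lambda\le I$. Every operator of this form satisfies $\|T\|\le L$ and, by (7),

$$\langle Th,h\rangle\ge\|h\|^2+\|\Lambda Gh\|^2-2d\|h\|\,\|\Lambda Gh\|\ge\mu\|h\|^2. \tag{10}$$

So $F(x,\cdot)$ is Lipschitz and strongly monotone. The map sending $u$ to the projection of $u-\mu L^{-2}F(x,u)$ on $\mathcal U_N$ is then a contraction, and its fixed points are the solutions of (3). This map is Lipschitz in $x$, and $F(0,0)=0$. The first claims follow.

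Choose $n(t)\in\mathcal N(v(t))$ for $t<N$, and $n(t)=0$ afterwards, with $\|P_NF(x,v)+n\|=r_N(x,v)$. For $u=u_N(x)$, (10), (3) and $\langle n,v-u\rangle\ge0$ give

$$\mu\|v-u\|^2\le\langle F(x,v),v-u\rangle\le\langle P_NF(x,v)+n,v-u\rangle,$$

which proves (8). ∎

For $\rho>1$, let $(Du)(t)=\rho^tu(t)$ and $\|u\|_\rho=\|Du\|$.

**Lemma 2.** *Assume (6) and $\kappa\ge\kappa_0:=4L^2/\mu$. There are $\lambda<1$ and $\rho>1$, independent of $N$, with $\rho A$ stable, such that each exchange $v\mapsto v'$ in Algorithm 1 satisfies*

$$r_N(x,v')\le\lambda\,r_N(x,v),\qquad\|v'\|_\rho\le\lambda\|v\|_\rho+c|x|. \tag{11}$$

*Moreover, for $v\in\mathcal U_N$,*

$$r_\infty(x,v)\le r_N(x,v)+c\rho^{-N}\big(|x|+\|v\|_\rho\big). \tag{12}$$

*Proof.* Let $\Delta=v'-v$. Applying (9) to each controller's own change, the optimality conditions become

$$P_N\big[F(x,v)+(\kappa+H)\Delta\big]+n'=0,\qquad n'(t)\in\mathcal N(v'(t)). \tag{13}$$

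Here $H$ is block diagonal, and its $j$th block is $I+\sum_iw_{ij}G_{ij}^*\Lambda_i^{(j)}G_{ij}$ with $\Lambda^{(j)}$ as in (9). Hence $H$ is self-adjoint and $0\le H\le L$.

Let $T$ be any operator of the form (9) and put $R=T-H$. For a unit vector $h$ and $\eta=\langle Hh,h\rangle$,

$$\|(\kappa-R)h\|^2\le\kappa^2-2\kappa(\mu-\eta)+4L^2\le(\kappa+\eta)^2-\kappa\mu\le\lambda_0^2(\kappa+\eta)^2, \tag{14}$$

in which $\lambda_0^2=1-\kappa\mu/(\kappa+L)^2<1$. The same bound holds with $R^*$ in place of $R$.

*Residual.* Choose $n$ as in Lemma 1. Normal cones are monotone, so $\langle n'-n,\Delta\rangle\ge0$. With (13) this gives

$$\langle(\kappa+H)\Delta,\Delta\rangle\le r_N(x,v)\|\Delta\|.$$

Take $T$ with $F(x,v')-F(x,v)=T\Delta$. By (13), $P_NF(x,v')+n'=-P_N(\kappa-R)\Delta$. If $\Delta=0$ the new residual is zero. Otherwise (14) with $h=\Delta/\|\Delta\|$ gives

$$r_N(x,v')\le\lambda_0(\kappa+\eta)\|\Delta\|\le\lambda_0\,r_N(x,v).$$

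*Weighted norm.* Conjugation by $D$ multiplies the impulse response coefficients of $G$ by $\rho^t$, and those of $K^*$ by $\rho^{-t}$. It leaves $\Lambda$ unchanged. Fix $0<\epsilon<\kappa(1-\lambda_0)/3$. The impulse responses decay exponentially, so we can choose $\rho>1$ with $\rho A$ stable and

$$\|DTD^{-1}-T\|\le\epsilon,\qquad\|DHD^{-1}-H\|\le\epsilon$$

for all $T$ and $H$ of the above forms. We also have $\|F(x,v)\|_\rho\le c(|x|+\|v\|_\rho)$. This proves (12), because $r_\infty\le r_N+\|(I-P_N)F\|$.

Now take $T$ with $F(x,v)=F(x,0)+Tv$. Then (13) reads

$$P_N\big[F(x,0)+(\kappa+H)v'-(\kappa-R)v\big]+n'=0.$$

Suppose $v'\ne0$ and take the inner product with $D^2v'$. Since $0\in U$, we have $\langle n',D^2v'\rangle\ge0$. Using (14) for $R^*$ with $h=Dv'/\|v'\|_\rho$, we obtain

$$(\kappa+\eta-\epsilon)\|v'\|_\rho\le\big(\lambda_0(\kappa+\eta)+2\epsilon\big)\|v\|_\rho+c|x|.$$

So (11) holds with $\lambda=(\lambda_0\kappa+2\epsilon)/(\kappa-\epsilon)$, which lies in $(\lambda_0,1)$. ∎

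The two estimates in (11) serve the two ends of the horizon. The residual does not grow when the first move is removed, and the weighted norm controls the error introduced when a new last move is appended. Together they replace the decreasing plant-wide cost of cooperative MPC.

**Theorem 3.** *Let $\delta(W,\Gamma)\le1$ and fix a plant in $\mathcal G(\Gamma)$. Its equilibrium is unique for every $N$. There is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, the iteration in Algorithm 1 converges to this equilibrium, and there are $N_0$, $c$ and $\sigma<1$ for which the closed loop satisfies*

$$|x(k)|\le c\,\sigma^k|x(0)|$$

*for all $x(0)$, all $N\ge N_0$ and all sequences $p_k\in\{1,2,\dots,\infty\}$.*

*Proof.* Uniqueness is Lemma 1. By (8) and (11), the iterates converge to $u_N(x)$, and $\|u_N(x)\|_\rho\le c|x|$.

*Infinite horizon.* By (12) and (8), $u_N(x)\to u_\infty(x)$ as $N\to\infty$. Hence $\|u_\infty(x)\|_\rho\le c|x|$. Let $f(x)=Ax+Bu_\infty(x)(0)$. By (4), $Su_\infty(x)$ has zero residual at $f(x)$, so it equals $u_\infty(f(x))$. Thus $f^t(x)$ is the state trajectory produced by $u_\infty(x)$, and $|f^t(x)|\le c\rho^{-t}|x|$.

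Choose $m\ge1$ with $c\rho^{-m}\le\frac12$ and put $V(x)=\sum_{t<m}|f^t(x)|$. Then $V$ is globally Lipschitz, and

$$|x|\le V(x)\le c|x|,\qquad V(f(x))\le V(x)-\tfrac12|x|.$$

*Closed loop.* Write $x_k=x(k)$. Let $v_k^0$ and $v_k$ be the initial and final sequences at time $k$, and set

$$q_k=r_N(x_k,v_k^0),\qquad s_k=\|v_k^0\|_\rho,\qquad e_k=r_\infty(x_k,v_k).$$

With one constant $c$,

$$\begin{aligned}e_k&\le\lambda^{p_k}q_k+c\rho^{-N}(|x_k|+s_k),\\ q_{k+1}&\le e_k,\\ s_{k+1}&\le\lambda s_k+c|x_k|,\\ V(x_{k+1})&\le V(x_k)-\tfrac12|x_k|+c\,e_k.\end{aligned}\tag{15}$$

The first and third lines follow from Lemma 2, and the second from (4). The fourth follows from (8) with $N=\infty$, which gives $|x_{k+1}-f(x_k)|\le\|B\|e_k/\mu$.

Put $\Psi_k=V(x_k)+\alpha q_k+\beta s_k$, with $\alpha=(1+c\lambda)/(1-\lambda)$ and $\beta=1/(4c)$. Then

$$\Psi_{k+1}-\Psi_k\le-\tfrac14|x_k|-q_k-\beta(1-\lambda)s_k+c(c+\alpha)\rho^{-N}(|x_k|+s_k).$$

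Choose $N_0$ with $c(c+\alpha)\rho^{-N_0}\le\frac12\min\{\frac14,\beta(1-\lambda)\}$. For $N\ge N_0$ we get $\Psi_{k+1}\le\sigma\Psi_k$, with $\sigma<1$ independent of $N$ and the $p_k$. Finally, $\Psi_0\le c|x_0|$ because $v_0^0=0$. ∎

The vectors $a,b$ also identify a plant-wide objective that the controllers approximately minimize. In the original variables it is

$$\Phi(x,u)=\tfrac12\sum_ja_j\|u_j\|^2+\sum_ib_i\sum_{t\ge0}\varphi_i(y_i(t)).$$

**Theorem 4.** *In the setting of Theorem 3, let the costs be quadratic, let $a,b$ satisfy (6), and let $p_k\ge p$ for all $k$. The closed-loop input $u^{\rm cl}$ from the state $x$ satisfies*

$$\sqrt{\Phi(x,u^{\rm cl})}\le\frac{1+d^2}{1-d^2}\,\min_{u'\in\mathcal U_\infty}\sqrt{\Phi(x,u')}+c\,(\lambda^p+\rho^{-N})|x|.$$

*For every $d\in(0,1)$ there are plants and weights for which the factor $(1+d^2)/(1-d^2)$ is attained.*

*Proof.* Let $u=u_\infty(x)$ and $u'\in\mathcal U_\infty$ have outputs $y$ and $y'$. Put

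$$\zeta=(u,y),\qquad\zeta'=(u',y'),\qquad\hat\zeta=(u+E^*y,\,y).$$

Then (3) says $\langle\hat\zeta,\zeta'-\zeta\rangle\ge0$. Also $\|\hat\zeta-\zeta\|\le2d\|y\|\le d\|\hat\zeta+\zeta\|$. Squaring this inequality gives

$$(1-d^2)\|\hat\zeta\|\|\zeta\|\le\tfrac12(1-d^2)\big(\|\hat\zeta\|^2+\|\zeta\|^2\big)\le(1+d^2)\langle\hat\zeta,\zeta\rangle\le(1+d^2)\|\hat\zeta\|\|\zeta'\|.$$

Since $\hat\zeta=0$ only if $\zeta=0$, and $\Phi(x,u)=\frac12\|\zeta\|^2$, the sequence $u_\infty(x)$ satisfies the claim with no error term.

Let $u^{[k]}$ consist of the closed-loop inputs before time $k$, followed by $u_\infty(x_k)$. Then $u^{[0]}=u_\infty(x)$ and $u^{[k]}\to u^{\rm cl}$ in $\ell^2$. By (8), the identity $Su_\infty(x_k)=u_\infty(f(x_k))$ and the Lipschitz property, $\|u^{[k+1]}-u^{[k]}\|\le ce_k$. By (15) and the decay of $\Psi_k$,

$$\|u^{\rm cl}-u_\infty(x)\|\le c\sum_ke_k\le c(\lambda^p+\rho^{-N})|x|.$$

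The bound follows because $\sqrt\Phi$ is Lipschitz in $u$. The case of equality is given in section 7.1. ∎

**Remark (unstable subsystems).** Suppose the inputs are unconstrained and the state splits into parts $x^j$ driven by $u_j$ alone, as in the interaction models of (Venkat *et al.*, 2004). Let each pair $(A^j,B^j)$ be stabilizable, with no eigenvalue on the unit circle. The Riccati equation with zero state penalty and unit input penalty has a stabilizing solution $\Pi_j$, with gain $L_j$. Substitute $u_j=L_jx^j+(I+B^{jT}\Pi_jB^j)^{-1/2}\tilde u_j$. Then $\|u_j\|^2=x^{jT}\Pi_jx^j+\|\tilde u_j\|^2$, and the map from $\tilde u_j$ to $u_j$ is square and all-pass. With $\tilde u_j(t)=0$ for $t\ge N$, this is problem (2) for a stable plant whose block gains are $\max_{|z|=1}\|G_{ij}(z)\|$. The stability results therefore apply to such plants in this parameterization.

## 5. LOSS OF STABILITY AT EVERY HORIZON

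We now show that the threshold in Theorem 3 is exact. Call a plant *elementary* if it has a finite impulse response, scalar $u_j$ and $y_i$, quadratic costs and no constraints. Its state is taken to be the list of past inputs. For such a plant write

$$\Theta(z)=I+K(1/z)^TG(z)=\sum_s\Theta_sz^s.$$

The equilibrium conditions (3) are then

$$\sum_s\Theta_su(t+s)=0,\qquad0\le t<N, \tag{16}$$

in which $u(t)$ is a stored input for $t<0$ and is zero for $t\ge N$.

Call a real $M\times M$ matrix $\bar G$ *critical* if

- $\bar G_{ij}=0$ where $\gamma_{ij}=0$, and $|\bar G_{ij}|<\gamma_{ij}$ elsewhere;
- $\bar\Theta=I+\bar K^T\bar G$ is singular, in which $\bar K=[w_{ij}\bar G_{ij}]$.

**Lemma 5.** *If $\delta(W,\Gamma)>1$, a critical matrix exists.*

*Proof.* By homogeneity there is a finite $\Gamma'\le\Gamma$ with $\delta(W,\Gamma')=1$ and $\gamma'_{ij}<\gamma_{ij}$ wherever $\gamma_{ij}>0$. Consider the triples $(\alpha,\beta,m)$ with

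$$\alpha,\beta\ge0,\qquad\sum_j\alpha_j+\sum_i\beta_i=1,\qquad|m_{ij}|\le\gamma'_{ij}\sqrt{\alpha_j\beta_i}.$$

They form a compact convex set, because the geometric mean is concave. We claim that one of them satisfies

$$\alpha_j+\sum_iw_{ij}m_{ij}\le0,\qquad\beta_i-\sum_jm_{ij}\le0\qquad\text{for all }i,j. \tag{17}$$

Otherwise the set of left-hand sides can be strictly separated from the nonpositive orthant. This gives $a,b\ge0$ with

$$\sum_ja_j\alpha_j+\sum_ib_i\beta_i+\sum_{i,j}(a_jw_{ij}-b_i)m_{ij}>0$$

for all the triples. By compactness we may take $a,b>0$. By homogeneity the normalization may be replaced by $(\alpha,\beta)\ne0$. The matrix $Z$ at $\Gamma'$ is nonnegative, so there are nonnegative unit vectors $\xi,\eta$ with $\eta^TZ\xi=\|Z\|$. Take $\alpha_j=\xi_j^2/a_j$ and $\beta_i=\eta_i^2/b_i$, and choose each $m_{ij}$ to minimize its term. The inequality becomes $2-2\|Z\|>0$, which contradicts $\delta(W,\Gamma')=1$.

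Take a triple satisfying (17), and increase $\alpha$ and $\beta$ until all the inequalities in (17) are equalities. The bounds on $m$ remain valid. Put $\bar u_j=\sqrt{\alpha_j}$, $\bar y_i=\sqrt{\beta_i}$ and $\bar G_{ij}=m_{ij}/(\bar y_i\bar u_j)$, with $\bar G_{ij}=0$ if $m_{ij}=0$. Then

$$|\bar G_{ij}|\le\gamma'_{ij},\qquad\bar G\bar u=\bar y,\qquad\bar K^T\bar y=-\bar u.$$

Finally $\bar u\ne0$, since $\alpha=0$ would force $m=0$ and then $\beta=0$. ∎

**Lemma 6.** *Let $\bar G$ be a critical matrix with the fewest nonzero entries. Then $\bar\Theta$ has rank $M-1$. Let $\bar u$ and $\bar v$ be its right and left null vectors. There is a pair $(i,j)$ with $\bar G_{ij}\ne0$ for which*

$$\ell=(\bar K\bar v)_i\,\bar u_j\qquad\text{and}\qquad\ell'=w_{ij}(\bar G\bar u)_i\,\bar v_j$$

*have different absolute values.*

*Proof.* Call a row or column of $\bar G$ active if it is nonzero. Since $\bar G\ne0$, there is an active column. Let $\bar u$ be any nonzero null vector and $\bar y=\bar G\bar u$. If $\bar u_j=0$ for an active column $j$, that column can be set to zero and $\bar u$ remains a null vector. The same holds for an active row $i$ with $\bar y_i=0$. By minimality neither case occurs. A null space of dimension two or more would contain a nonzero vector vanishing at any chosen active column, so the rank is $M-1$.

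Suppose $|\ell|=|\ell'|$ at every nonzero entry. Put $a_j=|\bar v_j/\bar u_j|$ and $b_i=|(\bar K\bar v)_i/\bar y_i|$ at active indices, and zero elsewhere. Then $a_jw_{ij}=b_i$ whenever $\bar G_{ij}\ne0$, so

$$0=\sum_ja_j\bar u_j(\bar u+\bar K^T\bar y)_j=\sum_ja_j\bar u_j^2+\sum_ib_i\bar y_i^2.$$

Hence $\bar v_j=0$ at all active columns. Let $\mathbf e_j$ denote a coordinate vector. At an inactive column $\bar\Theta\mathbf e_j=\mathbf e_j$, so $\bar v_j=\bar v^T\bar\Theta\mathbf e_j=0$ as well. This contradicts $\bar v\ne0$. ∎

Lemma 6 allows a small dynamic perturbation of one interaction to place a closed-loop pole outside the unit circle.

**Theorem 7.** *Let $\delta(W,\Gamma)>1$. There is an elementary plant in $\mathcal G(\Gamma)$, with impulse response of length at most three, such that for every finite $N\ge1$ the equilibrium is unique and the equilibrium law gives a closed loop with spectral radius greater than $3/2$. From some initial states this plant has no equilibrium for $N=\infty$.*

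*Proof.* Take $\bar G$, $(i,j)$, $\ell$ and $\ell'$ from Lemma 6. Let

$$g(z)=1-2z^{-1},\qquad h(z)=\frac{\ell g(z)-\ell'g(1/z)}{\ell^2-\ell'^2},\qquad G(z)=z^{-2}\big(\bar G+\epsilon h(z)\mathbf e_i\mathbf e_j^T\big).$$

This plant is strictly proper, and it belongs to $\mathcal G(\Gamma)$ for small $\epsilon>0$. Coefficient by coefficient, $\Theta(z)=\bar\Theta+O(\epsilon)$ and

$$\bar v^T\Theta(z)\bar u=\epsilon\big(\ell h(z)+\ell'h(1/z)\big)+O(\epsilon^2)=\epsilon g(z)+O(\epsilon^2).$$

Choose invertible matrices $X$, with first row $\bar v^T$, and $Y$, with first column $\bar u$, such that $X\bar\Theta Y=\mathrm{diag}(0,I)$. Then

$$\mathrm{diag}(\epsilon^{-1},I)\,X\,\Theta(z)\,Y=\begin{bmatrix}g(z)&\chi(z)\\0&I\end{bmatrix}+O(\epsilon),$$

in which $\chi(z)=\chi_{-1}z^{-1}+\chi_0+\chi_1z$ is a row vector independent of $\epsilon$. The remainder contains only the powers $z^{-2},\dots,z^2$.

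Write $u(t)=Y(\alpha(t),\beta(t))$ with $\alpha(t)$ scalar. Without the remainder, (16) becomes

$$\beta(t)=0,\qquad\alpha(t)-2\alpha(t-1)+\sum_{s=-1}^1\chi_s\beta(t+s)=0,\qquad0\le t<N. \tag{18}$$

Give sequences on $0\le t<N$ the norm $\sup_t4^{-t}|\cdot|$. In this norm twice the unit delay has norm at most $\frac12$, and the operator defined by $\chi$ is bounded uniformly in $N$. The block triangular operator in (18) therefore has an inverse bounded uniformly in $N$. The remainder changes this operator by $O(\epsilon)$, and the contribution of the stored inputs by $O(\epsilon)|x|$, both uniformly in $N$.

By the Neumann series, for small $\epsilon$ the system (16) has a unique solution for every $N$. Its first move is within $O(\epsilon)|x|$, uniformly in $N$, of the first move of (18), which is

$$\beta(0)=0,\qquad\alpha(0)=2\alpha(-1)-\chi_{-1}\beta(-1).$$

This limiting feedback does not depend on $N$. Its closed loop has the trajectory $\alpha(k)=2^k$, $\beta(k)=0$, and hence the eigenvalue 2. By continuity of eigenvalues, one small $\epsilon$ gives spectral radius above $3/2$ for all $N$.

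The same estimates hold for $N=\infty$, on sequences of finite weighted norm. By uniqueness and (4), the solution is then the closed-loop trajectory of its own first move. It is therefore unbounded from some initial state. A square summable equilibrium from that state would be a second solution, so none exists. ∎

The last statement shows that a terminal cost taken from an infinite horizon equilibrium is not available as a remedy for this plant.

## 6. STABILITY INDEPENDENT OF THE HORIZON

The horizon $N_0$ in Theorem 3 depends on the plant. Cooperative MPC needs no such lower bound, and we now find all weights with this property.

The *interaction graph* has nodes $u_1,\dots,u_M,y_1,\dots,y_M$. It has an undirected edge of weight $w_{ij}$ between $u_j$ and $y_i$ whenever $\gamma_{ij}>0$. A cycle through distinct nodes $u_{j_1},y_{i_1},u_{j_2},\dots,u_{j_n},y_{i_n}$, with $n\ge2$, is *balanced* if

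$$\prod_{l=1}^nw_{i_lj_l}=\prod_{l=1}^nw_{i_lj_{l+1}}, \tag{19}$$

in which $l$ is taken modulo $n$. For positive weights, balance of all cycles makes (2) a weighted potential game (Monderer and Shapley, 1996).

**Theorem 8.** *The following are equivalent.*

1. *Every cycle of the interaction graph is balanced.*
2. *$\delta(W,\Gamma)=0$.*
3. *For every finite $N\ge1$ and every plant in $\mathcal G(\Gamma)$, the equilibrium is unique and the equilibrium law is globally exponentially stabilizing.*
4. *There is one finite $N$ for which the conclusion of statement 3 holds for every elementary plant in $\mathcal G(\Gamma)$.*

*Proof.* (1 ⇒ 2). Consider the connected components formed by the edges of positive weight. In each component, define $a,b>0$ along a spanning tree by $b_i=a_jw_{ij}$. By (19), this relation then holds on all edges of positive weight.

For each edge of weight zero, draw an arrow from the component of $u_j$ to the component of $y_i$. Suppose the arrows contain a loop or a simple directed cycle. Joining its edges by paths inside the components gives a cycle of the interaction graph in which every zero edge is traversed from an input to an output. One product in (19) is then zero and the other is positive, which is a contradiction.

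The components can therefore be numbered so that the numbers increase along arrows. Multiply $a$ and $b$ on component number $m$ by $\epsilon^m$. For any finite $\Gamma'\le\Gamma$, we have $Z_{ij}=0$ on edges of positive weight and $Z_{ij}=O(\sqrt\epsilon)$ on the others. Hence $\delta=0$.

(2 ⇒ 3). Fix a plant and $N$. Uniqueness follows from Lemma 1. In (6) we can take $d$ arbitrarily small. For a nonzero block, the scale factor $\tau=\sqrt{b_i/a_j}$ satisfies $\gamma'_{ij}|\tau-w_{ij}/\tau|\le2d<2$, so $\tau\le\sqrt{w_{ij}}+2/\gamma'_{ij}$. Since the impulse responses decay exponentially, the scaled plant satisfies

$$\sum_{l\ge0}\|S^lGP_N\|\le c_N,$$

with $c_N\ge1$ independent of the scaling. Choose a scaling with $d\le1/(8c_N)$ and use the scaled variables. Constants $C$ below may depend on $N$.

Along the closed loop put $v_k=u_N(x_k)$, $v_{-1}=0$, $\Delta_k=v_k-Sv_{k-1}$ and $y^k=\mathcal Ox_k+Gv_k$. The function $\Phi(x,\cdot)$ is strongly convex with modulus one, and its gradient is $F-E^*\nabla\varphi(y)$. Using (3) with $u'=Sv_{k-1}$, and $\|\nabla\varphi(y)\|\le\|y\|$,

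$$\Phi(x_k,Sv_{k-1})-\Phi(x_k,v_k)\ge\tfrac12\|\Delta_k\|^2-2d\|y^k\|\|\Delta_k\|\ge\tfrac14\|\Delta_k\|^2-4d^2\|y^k\|^2.$$

Also $\Phi(x_k,Sv_{k-1})\le\Phi(x_{k-1},v_{k-1})$ for $k\ge1$. Summing up to any time $n$,

$$\tfrac14\sum_{k\le n}\|\Delta_k\|^2\le\Phi(x_0,0)+4d^2\sum_{k\le n}\|y^k\|^2.$$

On the other hand, $y^k=S^k\mathcal Ox_0+\sum_{l=0}^kS^lG\Delta_{k-l}$. Young's convolution inequality gives

$$\sum_{k\le n}\|y^k\|^2\le C|x_0|^2+2c_N^2\sum_{k\le n}\|\Delta_k\|^2.$$

As $8d^2c_N^2\le\frac18$, it follows that $\sum_k\|\Delta_k\|^2\le C|x_0|^2$. The applied input is $\sum_{l\le\min(k,N-1)}\Delta_{k-l}(l)$ and $A$ is stable. Hence $\bar V(x_0):=\sum_k|x_k|^2\le C|x_0|^2$. Then $\bar V(x_1)=\bar V(x_0)-|x_0|^2\le(1-1/C)\bar V(x_0)$, which proves exponential stability.

(3 ⇒ 4) is immediate.

(4 ⇒ 1). Suppose a cycle violates (19), and let $N$ be given. We construct an unstable elementary plant with arbitrarily small gains. The construction uses the logarithmic growth of triangular truncation, which (Oswald, 1994) used to find slow cases of Gauss–Seidel iteration. Let

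$$\psi(z)=\sum_{s=1}^{\nu}\frac{z^s-z^{-s}}s.$$

The partial sums of $\sum_s\sin(s\vartheta)/s$ are uniformly bounded (Zygmund, 1959), so $\psi$ is bounded on the unit circle uniformly in $\nu$. For real $\omega_1,\dots,\omega_n$ set

$$\hat G_{i_lj_l}=\epsilon+\omega_l\psi,\qquad\hat G_{i_lj_{l+1}}=-\omega_l\psi,\qquad G(z)=z^{-N(\nu+1)}\hat G(z^N),$$

with all other entries of $\hat G$ equal to zero. Let $\hat K=[w_{ij}\hat G_{ij}]$ and $\hat\Theta(z)=I+\hat K(1/z)^T\hat G(z)$, so that $\Theta(z)=\hat\Theta(z^N)$.

If $\epsilon>0$ and the $\omega_l$ are small, the plant is in $\mathcal G(\Gamma)$ and $\|K\|\|G\|<1$, for every $\nu$. The equilibrium is then unique and $\hat\Theta_0$ is invertible. Planned inputs vanish for $t\ge N$, so the equation $t=0$ of (16) shows that the closed loop is

$$\sum_{s\le0}\hat\Theta_s\,u(k+sN)=0. \tag{20}$$

Let $\mathbf 1$ be the indicator vector of $\{j_1,\dots,j_n\}$. Then $\hat G\mathbf 1$ equals $\epsilon$ at the outputs $i_l$ and is zero elsewhere. Entry $j_l$ of $\hat\Theta(z)\mathbf 1$ is therefore

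$$1+\epsilon^2w_{i_lj_l}+\epsilon\big(w_{i_lj_l}\omega_l-w_{i_{l-1}j_l}\omega_{l-1}\big)\psi(1/z),$$

and its other entries are zero. Put $z_0=1+1/\nu$ and $Q=\sum_{s=1}^\nu z_0^{-s}/s$, so that $Q\ge(\ln\nu)/3$. The unbounded sequence $u(k)=z_0^{k/N}\mathbf 1$ solves (20) if

$$w_{i_lj_l}\omega_l-w_{i_{l-1}j_l}\omega_{l-1}=-\frac{1+\epsilon^2w_{i_lj_l}}{\epsilon Q},\qquad l=1,\dots,n.$$

The determinant of this linear system is the difference of the two sides of (19), which is not zero. For fixed small $\epsilon$, its solution $\omega$ tends to zero as $\nu\to\infty$. A large $\nu$ thus gives a plant in $\mathcal G(\Gamma)$ that is unstable at horizon $N$. ∎

The first part of the proof describes the admissible schemes. The inputs and outputs form groups, and within a group all controllers act on one objective. A group may ignore its effect on another group only if these ignored effects form no loop.

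## 7. EXAMPLES

### 7.1 Example 1: partial cooperation with arbitrary interactions

Let $M\ge3$. Controller $j$ gives weight 1 to its own unit and weight $\theta_j>0$ to every other unit. The local gains have finite positive bounds $\gamma_{jj}$. Nothing is assumed about the size of the interactions, so $\gamma_{ij}=\infty$ for $i\ne j$. Then

$$\delta=\max_j\frac{\gamma_{jj}\,|1-\theta_j|}{2\sqrt{\theta_j}}. \tag{21}$$

The choice $a_j=1/\theta_j$, $b_i=1$ makes $Z$ diagonal and gives the upper bound. For the lower bound, let the off-diagonal gains tend to infinity through finite values. Nearly optimal scalings keep $Z$ bounded, so $b_i/(a_j\theta_j)\to1$ for $i\ne j$. For distinct $i,j,l$,

$$\frac{b_j}{a_j\theta_j}=\frac{b_j}{a_l\theta_l}\cdot\frac{a_l\theta_l}{b_i}\cdot\frac{b_i}{a_j\theta_j}\to1.$$

Thus $Z_{jj}$ tends to the $j$th term of (21).

By Theorems 3 and 7, long horizons stabilize every plant in the class if and only if

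$$\theta_j^*\le\theta_j\le\frac1{\theta_j^*}\quad\text{for all }j,\qquad\theta_j^*=\frac{\sqrt{1+\gamma_{jj}^2}-1}{\sqrt{1+\gamma_{jj}^2}+1}.$$

Each controller can check its weight from its own local model. The test does not depend on the number of units or the strength of the interactions, although $N_0$ and $\kappa_0$ may. For $\gamma_{jj}=1$, $3$ and $10$, the least safe weights are about $0.17$, $0.52$ and $0.82$.

The same type of weights gives equality in Theorem 4. Take $M=2$, a common weight $\theta<1$, $a_j=1/\theta$, $b_i=1$, no constraints, and

$$G(z)=z^{-1}\begin{bmatrix}\gamma&h\\h&\gamma\end{bmatrix},\qquad h=-\frac{\gamma(1+\theta)}{2\theta},\qquad d=\frac{\gamma(1-\theta)}{2\sqrt\theta}<1.$$

Choose a realization and a state whose free response is $y_1(1)=y_2(1)=1$ and zero at other times. For every $N$ the equilibrium has $y_i(1)=1/(1-d^2)$ and $u_j(0)=-d\sqrt\theta/(1-d^2)$, with all other entries zero. The equilibrium law reproduces this trajectory. Its cost is $\Phi=(1+d^2)/(1-d^2)^2$, while the centralized minimum is $1/(1+d^2)$.

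### 7.2 Example 2: when communication is enough

Let $W=I$ and allow arbitrary stable local dynamics, $\gamma_{jj}=\infty$. Let $\Gamma_o$ be the finite matrix of interaction bounds, with zero diagonal, and let $\varrho$ denote the spectral radius. Then

$$\delta=\tfrac12\varrho(\Gamma_o).$$

To see this, take $a=b$. Then $2Z$ is an arbitrary positive diagonal similarity transform of $\Gamma_o$. By Perron–Frobenius theory, the infimum of the norms of such transforms is $\varrho(\Gamma_o)$. Conversely, as the diagonal gains tend to infinity, nearly optimal scalings have $b_j/a_j\to1$. Therefore $2\|Z\|\ge\varrho\big(\mathrm{diag}(\sqrt{b_j/a_j})\,\Gamma_o\big)\to\varrho(\Gamma_o)$.

Communication based MPC with long horizons is thus stable throughout the class exactly when $\varrho(\Gamma_o)\le2$. For two units the condition is $\gamma_{12}\gamma_{21}\le4$. It is stable throughout the class at every horizon exactly when $\varrho(\Gamma_o)=0$, that is, when the plant has no recycle.

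### 7.3 Example 3: cooperation with neighbors can destabilize

Consider three unconstrained units in series with quadratic costs,

$$\begin{aligned}y_1(k+1)&=u_1(k),\\y_2(k+1)&=u_1(k)+u_2(k),\\y_3(k+1)&=12u_1(k)+2u_1(k-1)+u_2(k)+u_3(k).\end{aligned}$$

Take $\gamma_{ij}=\infty$ for $i\ge j$ and $\gamma_{ij}=0$ otherwise. The interaction graph has one cycle, $u_1,y_2,u_2,y_3$. It is balanced when $w_{21}w_{32}=w_{22}w_{31}$, which holds for communication and for full cooperation.

Now let each controller add only the cost of the next unit downstream, so that $w_{jj}=w_{21}=w_{32}=1$ and $w_{31}=0$. The cycle is unbalanced, so $\delta>0$, and $\delta=\infty$ by homogeneity. For $0\le t<N$, the equilibrium conditions of controllers 1 and 3 give

$$u_2(t)=-3u_1(t),\qquad y_3(t+1)=\tfrac92u_1(t)+u_1(t-1).$$

The condition of controller 2 is $u_2(t)+y_2(t+1)+y_3(t+1)=0$. It reduces to $u_1(t)=2u_1(t-1)$.

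**Table 1. Equilibrium law for Example 3**

| MPC configuration | $\delta$ | Closed loop |
|---|---|---|
| Communication based | 0 | Stable for every $N$ |
| Cooperation with the next unit | $\infty$ | Pole at 2 for every $N$ |
| Cooperation based | 0 | Stable for every $N$ |

## 8. CONCLUSIONS

The index $\delta$ gives necessary and sufficient conditions for a set of weighted MPC controllers to stabilize all stable linear plants with given gain bounds. For $\delta\le1$, long horizons and a damped exchange retain the feasibility and early termination properties of cooperative MPC. For $\delta>1$, there is a plant on which the converged scheme fails at every horizon. A guarantee independent of the horizon holds only for $\delta=0$. Stability depends on the consistency of the weights around the cycles of the plant, so adding cooperation can do harm.

The necessity statements are worst-case statements about the equilibrium law of (2). A particular plant may be stable when they apply to its class. Integrating modes, hard output constraints, coupled input constraints and state estimation are not treated.
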